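# A DUALITY THEOREM FOR ORIENTED MATROIDS WITH ARBITRARY COMPLEMENTARITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

Todd proved a theorem of the alternative for the linear complementarity problem of bisymmetric positive semidefinite oriented matroids. Klafszky and Terlaky derived it from the criss-cross method, and Fukuda and Terlaky extended it to sufficient oriented matroids.

In this paper nonnegativity and complementarity are replaced by any hereditary family of sign patterns. For every oriented matroid whose distinguished element $e$ is not a coloop, sums over cocycles bound the Betti numbers of the solution set and give its Euler characteristic. Consequently the duality theorem holds for arbitrary forbidden sets in place of pairs, provided that no cocycle positive on $e$ has a nonempty union of forbidden sets as its negative part. The solution set is then empty or acyclic. The colourful Carathéodory theorem is another special case. Finally, for square oriented matroids with $n$ pairs in which no cocycle has a nonempty union of pairs as its negative part, a deterministic algorithm with $n^{O(1)}1.61^n$ pivots is given.

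*AMS subject classification:* 52C40, 90C33, 05E45.

## 1. Introduction

The linear complementarity problem (LCP) and convex quadratic programming (QP) were carried over to oriented matroids (OM) by Todd [23, 24]. His duality theorem concerns a bisymmetric positive semidefinite OM extended by an element $e$. It says that $e$ lies either in a nonnegative complementary circuit or in a nonnegative cocircuit of a special form. This is the Main Theorem of Klafszky and Terlaky [19], who proved it by a least-index pivot rule.

Fukuda and Terlaky [13] removed the symmetry. Their theorem holds for sufficient OMs, which are defined by one condition on cycles and one on cocycles. (They also treat a weak form of sufficiency, which is not compared here.) For real matrices the second condition alone makes every feasible LCP solvable [8]. Aganagić and Cottle [1] characterized this property among matrices with nonnegative principal minors, and connectedness of real solution sets was studied in [16].

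The theorem proved here needs no pairing of the elements and no hypothesis on rank, symmetry or definiteness. It identifies the cocycles that can account for the absence of solutions, or for any other homology of the solution set. The hypotheses of Todd's theorem exclude all of these except the nonnegative ones.

The method is related to the work of Kalai and Meshulam [17] and of Holmsen [15] on colourful theorems of convexity. A Betti number inequality of similar shape, for the intersection of two simplicial complexes, is in [18].

The Main Theorem is stated in the second section and proved in the third. That proof is not algorithmic. The fourth section treats special cases, and the fifth gives an algorithm for square OMs.

**Oriented matroids, notation.** The facts below can be found in [5]. A signed set $X=(X^+,X^-)$ is also regarded as a sign vector. We write $X\subset X'$ if $X^+\subset X'^+$ and $X^-\subset X'^-$. The composition $X\circ X'$ agrees with $X$ on the support of $X$ and with $X'$ elsewhere.

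*Cycles* and *cocycles* are compositions of circuits and of cocircuits. Each is the union of the circuits, respectively cocircuits, contained in it. The cycles of a contraction are the restrictions of cycles, and the cocycles of a deletion are the restrictions of cocycles. We also use the following properties.

**(O)** A signed set $Y$ is a cocycle if and only if it is orthogonal to every cycle $X$, that is, the products $X(f)Y(f)$ are all zero or include both signs.

**(E)** If $X,X'$ are cycles and $X(f)=-X'(f)\ne0$, then there is a cycle $Z$ with $Z(f)=0$ that agrees with $X\circ X'$ wherever $X$ and $X'$ do not have opposite signs. If $X\neq -X'$ are circuits, then there is also a circuit vanishing at $f$ that takes each of its nonzero signs from $X$ or $X'$.

The *height* $r(Y)$ of a cocycle is the rank of the OM minus the rank of the zero set of $Y$. Cocircuits have height one.

A poset is identified with its order complex. Homology is taken over a fixed, arbitrary field, and $\beta_k$ denotes the $k$-th *reduced* Betti number. The empty space, that is the complex $\{\emptyset\}$, has $\beta_{-1}=1$. A space is *acyclic* if all its $\beta_k$ vanish, so an acyclic space is nonempty and connected. The topological representation theorem [11], [5, Sections 4.3, 5.1, 5.2] gives the following.

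**(T)** The nonzero cycles of an OM of rank $d$ on $m$ elements form the face poset of a regular cell decomposition of a sphere of dimension $m-d-1$. Prescribe $X(e)=+$ for one element $e$, and $X(f)\ge0$ or $X(f)\le0$ for some other elements. Then the poset of cycles satisfying these conditions is empty or contractible.

In the last statement the cells, if there are any, form a ball with a subcomplex of its boundary removed.

## 2. Sign complexes and critical cocycles

Let $\hat M$ be an OM on $E\cup\{e\}$. Signed sets of $E$ are regarded as subsets of $V=E\times\{+,-\}$. Let $P$ be the poset of cycles $X$ of $\hat M$ with $X(e)=+$. It is nonempty exactly when $e$ is not a coloop.

**Definition 2.1.** A *sign complex* is a nonempty family $\Gamma$ of signed sets of $E$ that is closed under taking subsets. For $K\subset V$ put $\Gamma[K]=\{G\in\Gamma: G\subset K\}$.

**Problem.** Find $X\in P$ whose restriction to $E$ belongs to $\Gamma$.

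The poset of solutions is denoted by $\mathrm{Sol}(\Gamma)$. Every solution contains a circuit that is a solution. The nonnegative signed sets give the feasibility problem of linear programming, and the nonnegative complementary ones give the LCP.

**Definition 2.2.** For a cocycle $Y$ with $Y(e)=+$, let $K_Y$ be the restriction of $-Y$ to $E$. The cocycle $Y$ is *bounding* if $K_Y\subset X$ for some $X\in P$. It is *critical* if it is bounding and $\Gamma[K_Y]$ is not acyclic.

In the realizable case $Y$ is bounding when the open polyhedron defined by the signs $K_Y$ is nonempty. The equation behind $Y$ then bounds, on this polyhedron, all the variables occurring in $K_Y$.

**Definition 2.3.** For $A\subset V$, the *relaxation* $\Gamma_A$ consists of all signed sets $G$ with $G\cap A\in\Gamma$. In particular $\Gamma_V=\Gamma$.

**Main Theorem.** *Let $\hat M$ be an OM on $E\cup\{e\}$ in which $e$ is not a coloop, and let $\Gamma$ be a sign complex on $E$. For each integer $k$ put*
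$$c_k=\sum_{Y\ \mathrm{critical}}\beta_{k+r(Y)-1}(\Gamma[K_Y]).$$

(i) *We have $\beta_k(\mathrm{Sol}(\Gamma))\le c_k$ for all $k$, and*
$$\sum_k(-1)^k\beta_k(\mathrm{Sol}(\Gamma))=\sum_k(-1)^kc_k .$$

(ii) *If there is no solution, then there is a bounding cocycle $Y$ with $\beta_{r(Y)-2}(\Gamma[K_Y])\neq0$.*

(iii) *There is no critical cocycle if and only if $\mathrm{Sol}(\Gamma_A)$ is acyclic for every $A\subset V$.*

Part (ii) is the general theorem of the alternative. In this generality a solution and such a cocycle may coexist. They exclude each other under the hypothesis of Corollary 4.1.

## 3. Proof of the Main Theorem

The first lemma treats a single forbidden sign pattern.

**Lemma 3.1.** *Let $\emptyset\ne K\subset V$ and $C_K=\{X\in P:K\not\subset X\}$. If $K=K_Y$ for a bounding cocycle $Y$, then $H^p(P,C_K)$ has dimension one for $p=|K|-r(Y)$ and vanishes for the other $p$. For every other $K$ it vanishes for all $p$.*

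**Proof.** By (T), $P$ is contractible, so $H^p(P,C_K)\cong\tilde H^{p-1}(C_K)$. If no member of $P$ contains $K$, then $C_K=P$ and we are done.

So let $K\subset X_0\in P$. After reversing signs we may assume that $K$ is positive, with support $J$. Then $C_K$ is the union of the order ideals
$$D_j=\{X\in P:X(j)\le0\},\qquad j\in J.$$
Their nonempty intersections are contractible by (T). By the nerve theorem [4], $C_K$ is homotopy equivalent to
$$\mathcal N=\{I\subset J:\text{ some }X\in P\text{ is nonpositive on }I\}.$$
Let $\hat K$ be the signed set $(J,\{e\})$. There are two cases.

*Case A: $\hat K$ is not a cocycle.* By (O) there is a cycle $Z$ that is nonnegative on $J$, has $Z(e)\le 0$, and does not vanish on all of $J\cup\{e\}$. If $Z(e)=-$, eliminate $e$ between $X_0$ and $Z$. The resulting cycle is positive on $J$. So we may assume that $Z(e)=0$, that $Z\ge0$ on $J$, and that $Z(k)=+$ for some $k\in J$.

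Let $I\in\mathcal N$, and let $X\in P$ be nonpositive on $I$. If $X(k)=+$, eliminate $k$ between $X$ and $-Z$. The result lies in $P$, is nonpositive on $I$, and vanishes at $k$. Thus $I\cup\{k\}\in\mathcal N$ in any case. Hence $\mathcal N$ is a cone, and $C_K$ is contractible.

*Case B: $\hat K$ is a cocycle.* Now $Y=-\hat K$ is bounding and $K=K_Y$. Contracting $E\setminus J$ does not change $\mathcal N$, so we may assume $E=J$. The OM then has $|K|+1$ elements and rank $r(Y)$. The cycle $X_0$ has full support, so it is a cell of dimension $d=|K|-r(Y)$, and $C_K=P\setminus\{X_0\}$.

By orthogonality to $\hat K$, every nonzero cycle contained in $X_0$ is positive on $e$. So the elements of $P$ below $X_0$ form the whole boundary of this cell, which is a $(d-1)$-sphere. Thus $P$ is obtained from $C_K$ by attaching a $d$-ball along its boundary, and the claim follows by excision. ∎

To combine the forbidden patterns we use Hochster's formula [20, Corollary 5.12], in the following form.

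**Lemma 3.2.** *Let $\Gamma$ be a sign complex. There is a finite chain complex $(F,\partial)$ of vector spaces, with a basis labelled by nonempty subsets of $V$, that has the following properties.*

(a) *The space $F_i$ has $b_i(K)=\beta_{|K|-i-2}(\Gamma[K])$ basis vectors with label $K$.*

(b) *The boundary of a basis vector with label $K$ involves only labels properly contained in $K$.*

(c) *For $A\subset V$, let $F(A)$ be the subcomplex spanned by the vectors whose labels are contained in $A$. If $A\in\Gamma$, then $F(A)=0$. If $A\notin\Gamma$, then its homology is one-dimensional and lies in degree $0$. If $A\subset A'$ and $A\notin\Gamma$, then the inclusion $F(A)\subset F(A')$ induces an isomorphism in homology.*

Here the basis vectors are the generators of the minimal multigraded free resolution of the Stanley–Reisner ideal of $\Gamma$, with one variable for each element of $V$. Statement (a) is Hochster's formula and (b) is minimality. Statement (c) is the exactness of the resolution in the squarefree degree $A$.

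**Proof of the Main Theorem.** For a simplex $\sigma=(X_0\subsetneq\dots\subsetneq X_p)$ of $P$, let $A_\sigma$ be the restriction of $X_p$ to $E$. If $\tau$ is a face of $\sigma$, then $F(A_\tau)\subset F(A_\sigma)$. Therefore
$$L^{p,i}=\bigoplus_{\dim\sigma=p}F_i(A_\sigma)$$
is a finite double complex under $\partial$ and the simplicial coboundary. Let $L$ be its total complex, in which $L^{p,i}$ has degree $p-i$. We examine the cohomology of $L$ in two ways.

First take homology with respect to $\partial$. By (c), only the row $i=0$ remains. It consists of the cochains supported on the simplices with $A_\sigma\notin\Gamma$. Since $\Gamma$ is closed under subsets, these are exactly the simplices not in $\mathrm{Sol}(\Gamma)$. As $P$ is contractible,
$$H^{k+1}(L)\cong H^{k+1}(P,\mathrm{Sol}(\Gamma))\cong\tilde H^k(\mathrm{Sol}(\Gamma)).\tag{1}$$

Next let $L_m$ be the part of $L$ with labels of size at most $m$. By (b) it is a subcomplex, and $\partial$ vanishes on $L_m/L_{m-1}$. A basis vector with label $K$ occurs at $\sigma$ exactly when $K\subset A_\sigma$, that is, when $\sigma$ is not in $C_K$. So $L_m/L_{m-1}$ is a direct sum, over all $i$ and all $K$ of size $m$, of $b_i(K)$ copies of the cochain complex of $(P,C_K)$ with degrees lowered by $i$.

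By Lemma 3.1, such a copy has cohomology only if $K=K_Y$ for a bounding $Y$. The cohomology is then one-dimensional, in degree $|K|-r(Y)-i$. This degree equals $k+1$ exactly when $|K|-i-2=k+r(Y)-1$. Hence, by (a),
$$\sum_m\dim H^{k+1}(L_m/L_{m-1})=c_k.\tag{2}$$

By the exact sequences of the pairs $(L_m,L_{m-1})$, the dimensions of the cohomology groups are subadditive along the filtration and the Euler characteristic is additive. So (1) and (2) give (i). Part (ii) is the inequality in (i) for $k=-1$.

For (iii), observe that $\Gamma_A[K_Y]=\Gamma[K_Y]$ if $K_Y\subset A$, and that $\Gamma_A[K_Y]$ is a cone otherwise. So the critical cocycles of $\Gamma_A$ are the critical cocycles of $\Gamma$ with $K_Y\subset A$. If $\Gamma$ has none, then every $\mathrm{Sol}(\Gamma_A)$ is acyclic by (i).

Otherwise choose a critical $Y$ with $K_Y$ minimal, and put $A=K_Y$. Then $Y$ is the only critical cocycle of $\Gamma_A$. In the filtration belonging to $\Gamma_A$, exactly one quotient has nonzero cohomology. The exact sequences show that $L$ has the same cohomology as this quotient. By (1), $\mathrm{Sol}(\Gamma_A)$ is not acyclic. ∎

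## 4. Special cases

### Arbitrary forbidden sets

Let $\mathcal H$ be a family of nonempty subsets of $E$. We ask for a nonnegative cycle through $e$ that vanishes somewhere on each member of $\mathcal H$. Disjoint pairs give the LCP, and disjoint larger sets give the generalized LCP of Cottle and Dantzig [7]. Here the members may overlap arbitrarily.

**Corollary 4.1.** *Suppose that $\hat M$ has no cocycle $Y$ with $Y(e)=+$ for which $Y^-$ is a nonempty union of members of $\mathcal H$. Then exactly one of the following holds.*

(a) *There is a nonnegative circuit through $e$ whose support contains no member of $\mathcal H$.*

(b) *There is a nonnegative cocircuit through $e$.*

*In case* (a) *the poset of all solutions is acyclic.*

**Proof.** By (O), (a) and (b) cannot both hold. Suppose that (b) fails. Then $e$ is not a coloop, and $Y^-\ne\emptyset$ for every cocycle $Y$ with $Y(e)=+$.

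Let $\Gamma$ consist of the nonnegative signed sets whose support contains no member of $\mathcal H$. Then $\Gamma[K_Y]$ is the complex of subsets of $Y^-$ that contain no member. By hypothesis, some $f\in Y^-$ lies in no member contained in $Y^-$, so this complex is a cone with apex $f$. Hence no cocycle is critical, and $\mathrm{Sol}(\Gamma)$ is acyclic. In particular it is nonempty. ∎

### Linear complementarity and QP

Let $E=S\cup T$ be divided into pairs $\{s_i,t_i\}$, $i=1,\dots,n$, let these pairs form $\mathcal H$, and put $M=\hat M\setminus e$. The real problem $w=Qz+q$, $w,z\ge0$, $w^Tz=0$ corresponds to the columns of $(I,-Q,-q)$.

A signed set of $E$ is *sign preserving* if no pair carries opposite signs. It is *strictly* sign preserving if, in addition, some pair lies in its support. The OM $M$ is *row sufficient* if it has no strictly sign preserving cocycle. This is one of the two conditions that define sufficiency.

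A signed set whose negative part is a nonempty union of pairs is strictly sign preserving. So Corollary 4.1 applies to every row sufficient $M$, and the cocircuit in (b) is then complementary. This contains the theorem of [13] for sufficient OMs.

A bisymmetric positive semidefinite $M$ is row sufficient. Indeed, in the terminology of [19], the switch of a strictly sign preserving cocycle would be a strictly sign reversing cycle. The further assertion of [19], that the cocircuit can be chosen to miss $S$ or $T$, is recovered at the end of Section 5.

The hypothesis of Corollary 4.1 is strictly weaker than row sufficiency, even when it is required for all extensions of $M$. Take
$$Q=\begin{pmatrix}0&0\\-1&0\end{pmatrix}.$$
The cocycles of $M$ are the sign vectors of $(y_1,y_2,y_2,0)$, in the order $s_1,s_2,t_1,t_2$. One of them is $(+,+,+,0)$, which is strictly sign preserving. None has a nonempty union of pairs as its negative part.

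Without any sufficiency hypothesis the Main Theorem gives an exact formula.

**Corollary 4.2.** *Let $e$ not be a coloop. Let $\mathcal Y$ be the set of bounding cocycles $Y$ for which $Y^-$ is a union of pairs, and let $p(Y)\ge0$ be the number of these pairs. Then the solution set of the LCP has (unreduced) Euler characteristic*
$$1+\sum_{Y\in\mathcal Y}(-1)^{p(Y)-r(Y)}.$$
*Its Betti number $\beta_k$ is at most the number of $Y\in\mathcal Y$ with $p(Y)-r(Y)=k$. In particular, there is a solution if no $Y\in\mathcal Y$ has height $p(Y)+1$.*

**Proof.** If $Y^-$ contains exactly one element of some pair, then $\Gamma[K_Y]$ is a cone. Otherwise it is the join of $p(Y)$ two-point complexes, which is a sphere of dimension $p(Y)-1$. Now apply (i). ∎

### Matroid conditions

**Corollary 4.3.** *Let $\rho$ be the rank function of any matroid on $E$. Suppose that $\rho(Y^-)\ne r(Y)-1$ for every cocycle $Y$ of $\hat M$ with $Y(e)=+$. Then there is a nonnegative circuit through $e$ whose support in $E$ is independent in this matroid.*

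**Proof.** The hypothesis excludes the cocircuit with support $\{e\}$, so $e$ is not a coloop. Let $\Gamma$ consist of the nonnegative signed sets with independent support. Then $\Gamma[K_Y]$ is the independence complex of a matroid of rank $\rho(Y^-)$. Its reduced homology vanishes outside dimension $\rho(Y^-)-1$ [4]. Now apply (ii). ∎

For example, let $\hat M$ have rank $d$, and let $E$ be divided into $d$ colour classes. Suppose that each class, together with $e$, supports a nonnegative circuit through $e$. By (O), $Y^-$ meets every class, so the partition matroid has $\rho(Y^-)=d\ge r(Y)$. This gives the known colourful Carathéodory theorem for cones (Bárány [3]; for OMs see Holmsen [15]).

## 5. An algorithm for square oriented matroids

In this section $\hat M$ and $M$ have rank $n$, and a complementary base is given. After exchanging names within pairs, we may assume that this base is $S$. The partner of $f$ is denoted by $\bar f$. We assume the following condition, which holds for every row sufficient $M$.

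**(R)** No cocycle of $M$ has a nonempty union of pairs as its negative part.

For a base $B$, let $X_f$ ($f\notin B$) and $Y_b$ ($b\in B$) be the fundamental circuits and cocircuits, positive on $f$ and on $b$. They are the columns and rows of the basic tableau. If $\chi$ is the chirotope and $B[b\to f]$ is the ordered base with $b$ replaced by $f$, then
$$X_f(b)=-Y_b(f)=-\chi(B[b\to f])\,\chi(B).\tag{3}$$
A complementary base is *feasible* if $X_e\ge0$. A *pivot* passes to any adjacent base of $\hat M$ and displays its tableau. It need not be a criss-cross pivot.

The least-index rule can take about $2^n$ pivots, already for positive definite matrices [10]. We shall instead use the unique sink orientations of Stickney and Watson [21], and the following result.

**Theorem 5.1** (Szabó and Welzl [22]). *Let $o$ assign a subset of $\{1,\dots,n\}$ to each vertex of the $n$-cube. Suppose that any two distinct vertices $u,v$ differ in some coordinate that belongs to exactly one of $o(u)$ and $o(v)$. Then there is a vertex $v$ with $o(v)=\emptyset$, and it can be found deterministically with $O(1.61^n)$ evaluations of $o$.*

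This is still the best known deterministic bound [2]. Gärtner and Schurr [14] reduced real linear programs to this setting by regularization. The following construction is a lexicographic counterpart of their idea.

Put $N_0=\hat M$. Extend $N_{k-1}$ by the lexicographic extension $t'_k=[t_k^+,s_k^-]$ of Las Vergnas [5, Section 7.2], and then delete $t_k$. The result is $N_k$, in which $t'_k$ is the partner of $s_k$. For an $(n-1)$-tuple $G$ of other elements, the chirotopes satisfy
$$\chi_k(t_k',G)=\begin{cases}\chi_{k-1}(t_k,G)&\text{if this is nonzero,}\\-\chi_{k-1}(s_k,G)&\text{otherwise.}\end{cases}\tag{4}$$

The signed set $(\{s_k,t'_k\},\{t_k\})$ is a cycle of the extension. If $s_k,t_k$ are independent, it is a fundamental circuit of $t'_k$. Otherwise the three elements have rank one and the claim is immediate. Every cocycle of $N_k$ is the restriction of a cocycle of the extension, so orthogonality to this cycle gives the following rule.

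**(L)** Let $Y$ be a cocycle of $N_k$ that does not have opposite signs on $s_k,t'_k$. Setting $Y(t_k)=Y(s_k)\circ Y(t'_k)$ and dropping $t'_k$ gives a cocycle of $N_{k-1}$.

By (L), every $N_k\setminus e$ satisfies (R).

**Algorithm I.**

*Initialization:* An OM $\hat M$ satisfying (R) is given, together with the tableau of $S$.

*Output:* A feasible complementary base, or a nonnegative cocycle through $e$.

(1) Find a feasible complementary base $B$ of $N_n$ by Theorem 5.1.

(2) For $k=n,\dots,1$ do the following.

(2a) If $t'_k\in B$, replace it by $t_k$ if this gives a base of $N_{k-1}$, and by $s_k$ otherwise.

(2b) If $B$ is not feasible in $N_{k-1}$, carry the row of $s_k$ to $N_0$ by (L), return it, and stop.

(3) Return $B$.

Three lemmas justify these steps.

**Lemma 5.2.** *Assume* (R). *Let $B$ be a complementary base and $Y$ a cocycle of $M$. Suppose that for each $b\in B$ with $Y(b)\neq0$, either $Y(\bar b)=Y(b)$, or $Y(b)=+$, $Y(\bar b)=0$ and $X_{\bar b}\ge0$. Then $Y\ge0$.*

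**Proof.** As long as some $c\in B$ has $Y(c)=0$ and $Y(\bar c)=-$, replace $Y$ by $Y\circ(-Y_c)$, restricted to $E$. This makes $c$ negative, and it changes no other basic entry and no nonzero entry. By (3) it puts no negative sign on an element $\bar b$ with $X_{\bar b}\ge0$. At the end the negative part is a union of pairs and contains the original $Y^-$. By (R) it is empty. ∎

**Lemma 5.3.** *Step* (1) *can be carried out by computing $X_e$ for $O(1.61^n)$ bases of $N_n$.*

**Proof.** Suppose that $N_n\setminus e$ has a nonzero sign preserving cocycle. Since $S$ is a base, we may assume that it is negative somewhere on $S$. By (L) it yields a cocycle $Y$ of $M$ with the same signs on $S$, and with $Y(t_i)=Y(s_i)$ whenever $Y(s_i)\ne0$. This contradicts Lemma 5.2.

An OM on $n$ pairs with no sign preserving cocircuit is a P-matroid. By a theorem of Todd [23] (see [12, Theorem 3.4 and Lemma 3.6]), each of its complementary $n$-sets is a base, and each of its circuits has equal nonzero signs on some pair.

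So the complementary bases of $N_n$ are the vertices of an $n$-cube. Put $i\in o(B)$ if $s_i\in B$ and $X_e(s_i)=-$, or if $t_i'\in B$ and $X_e(t'_i)\le0$. (For this treatment of zeros compare [6].) A base with $o(B)=\emptyset$ is feasible.

It remains to check the hypothesis of Theorem 5.1. Let $B\ne B'$ have the fundamental circuits $X,X'$ through $e$. If $X=X'$, this circuit vanishes on every pair in which the bases differ. The index of such a pair belongs to exactly one of $o(B)$, $o(B')$.

If $X\neq X'$, eliminate $e$ between $X$ and $-X'$. The resulting circuit has equal nonzero signs on some pair $i$. The bases must differ there, say $s_i\in B$ and $t'_i\in B'$. Then $X(s_i)=-X'(t'_i)\neq0$, and again $i$ belongs to exactly one of the two sets. ∎

**Lemma 5.4.** *Step* (2a) *turns a feasible complementary base of $N_k$ into a complementary base of $N_{k-1}$. Either the new base is feasible, or it contains $s_k$ and the row of $s_k$ is nonnegative and contains $e$.*

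**Proof.** Write $s,t,t',\chi,\chi'$ for $s_k,t_k,t'_k,\chi_{k-1},\chi_k$. If $t'$ is nonbasic, nothing changes. So let the old base be $(t',G)$, and let $X'\geq0$ be its fundamental circuit through $e$.

If $\chi(t,G)\ne0$, then (3) and (4) show that every nonzero entry of the new $X_e$ equals the corresponding entry of $X'$. So the new base is feasible.

Let $\chi(t,G)=0$. Then $\chi'(t',G)=-\chi(s,G)$, so $(s,G)$ is a base. In its tableau $X_t(s)=0$ and $X_e(s)=-X'(t')$. If $X'(t')=0$, then $X_e=X'$ and the base is feasible.

Otherwise $X_e(s)=-$, that is, $\chi(e,G)=\chi(s,G)$. Let $c\in G$ and $X_t(c)\ne0$. The tuples $G$ and $G[c\to t]$ span the same hyperplane, so (3) gives $\chi(x,G[c\to t])=-X_t(c)\chi(x,G)$ for all $x$. Hence
$$\chi(t,G[c\to e])=-\chi(e,G[c\to t])=X_t(c)\chi(s,G)\neq0.$$
By (3) and (4) it follows that $X'(c)=X_t(c)$. Thus $X_t\ge0$. Lemma 5.2, applied in $N_{k-1}\setminus e$, shows that $Y_s$ is nonnegative apart from $e$. Finally $Y_s(e)=-X_e(s)=+$. ∎

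**Theorem 5.5.** *Let $\hat M$ have rank $n$ and a given complementary base, and assume* (R). *Then Algorithm I deterministically finds a feasible complementary base or a nonnegative cocycle through $e$, using $n^{O(1)}1.61^n$ pivots in $\hat M$.*

**Proof.** Correctness follows from Lemmas 5.3 and 5.4, since (L) preserves nonnegativity. By (3), it remains to evaluate each $\chi_k$ with polynomially many pivots in $\hat M$.

An independence test in $\hat M$, or a value of $\chi_0$, costs at most $n$ pivots. By (4), a tuple is a base of $N_k$ exactly when each $t'_j$ in it can be replaced by $t_j$ or $s_j$ so as to give a base of $\hat M$. This is an independent transversal problem. Matroid intersection [9] decides it with polynomially many independence tests. At most $k$ such decisions select the correct lines of (4) and reduce a value of $\chi_k$ to a value of $\chi_0$. ∎

**Remark.** Let $M$ be row sufficient, and let the algorithm stop in (2b) with the row $Y$. Then $Y(s_j)=0$ for all $j<k$, since otherwise (L) would produce a strictly sign preserving cocycle. So (L) changes no sign of $Y$, and $Y$ remains the row of $s_k$ if the remaining steps (2a) are performed.

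We thus obtain a complementary base of $\hat M$ with a nonnegative row through $e$ whose diagonal entry is zero. In a bisymmetric positive semidefinite OM such a row misses one of the original sets $S,T$ [19, Section 3]. Hence the Main Theorem of [19] is recovered in full, with the bound of Theorem 5.5.
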